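\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{INFORMATION DIVERGENCE AND\\ APPROXIMATE SUFFICIENCY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a classical or quantum state space with $n\geq3$ letters, a regret that is
invariant under sufficient channels is known to be a multiple of information
divergence $D$. We determine what remains of this theorem when invariance holds
only up to an additive error $\eps$. The regret need not stay within bounded
distance of any multiple of $D$. It does lie between $cD$ and
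$(c+2\eps/\ln(n-1))D$, up to $44\eps$ times the trace norm distance of the two
states, and the coefficient $2/\ln(n-1)$ is optimal for every $n$. We also
describe all regrets for which the error is finite, and we prove that they obey
the data processing inequality for all positive maps with error at most
$196\eps$.
\end{abstract}

\section{INTRODUCTION}

Kullback and Leibler showed that their divergence is unchanged when the data are
replaced by a sufficient statistic \cite{KL}. In forecasting, coding,
thermodynamics and investment, the cost of acting on a wrong model is a regret
of Bregman type, and one may ask which regrets share this invariance. Sufficiency
was proposed as an axiom for divergences by Harremo\"es and Tishby \cite{HT}.
Jiao, Courtade, No, Venkat and Weissman proved that on a fixed alphabet with at
least three letters it singles out information divergence among Bregman
divergences \cite{Jiao}. Our starting point is the theorem of Harremo\"es
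\cite[Thm.~4]{H15}, which covers both classical and quantum state spaces. He
later treated all finite dimensional $C^*$-algebras, where he showed that
sufficiency is equivalent both to locality and to the data processing inequality
\cite{H17}, and he extended the characterization to Euclidean Jordan algebras
\cite{H20}. A recent account of the surrounding theory is \cite{Rubboli}.

These results assume exact invariance. As stressed in \cite{H15}, this
assumption often fails in applications, and then the theorems give no
information, however small the failure is. The study of approximate solutions of
functional equations goes back to Hyers \cite{Hyers}, and results on equations
for entropy functions are surveyed in \cite{Gselmann}. Divergences pose a
different problem. They are unbounded and depend on the derivative of the
generating function, so they are not controlled by a uniform approximation of
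that function. We know of no earlier quantitative form of the theorem in
\cite{H15}, or of its classical case.

We prove such a form with the optimal coefficient of $D$, and we classify the
approximately sufficient regrets. The theorem of \cite{H15} is the case of zero
error. Of the two equivalences in \cite{H17}, the one with data processing
survives small errors, while the one with locality does not.

Three ideas are borrowed. The passage from sufficiency to a local score comes
from \cite[Lemma~7]{H15}. One step is a doubling argument of the kind used in
\cite{Hyers}. Our model functions are smoothed versions of the expressions
$\sum p_i\varphi(\ln(1/p_i))$ with $\varphi$ Lipschitz, which are familiar from
the work of Kalton and Peck on twisted sums \cite{KP}. The longer proofs are
collected in the appendix.

\section{STATE SPACE}

Let $\mathcal B=M_{n_1}(\mathbb C)\oplus\dots\oplus M_{n_k}(\mathbb C)$. The
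\emph{state space} $\mathcal S$ is the set of density matrices in $\mathcal B$,
and $n=n_1+\dots+n_k$ is its \emph{number of letters}. Blocks of size one give a
simplex, and a single block gives a quantum state space. Throughout,
\[
n\geq3\qquad\text{and}\qquad m=n-1 .
\]
Pure states are projections of rank one. A \emph{frame} is a list
$e_1,\dots,e_n$ of orthogonal pure states, and every Hermitian element of
$\mathcal B$ is diagonal in some frame. The interior of $\mathcal S$ in its
affine hull consists of the invertible states. We write
$\langle a,\rho\rangle=\tr(a\rho)$, we identify numbers with multiples of the
identity, and we let $\|\cdot\|$ and $\|\cdot\|_1$ denote the operator norm and
the trace norm. Lipschitz constants refer to $\|\cdot\|_1$.

Entropy and information divergence are
\[
H(\rho)=-\tr(\rho\ln\rho),\qquad D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma),
\]
with $D(\rho\|\sigma)=\infty$ unless the support of $\sigma$ contains that of
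$\rho$. We put $0\cdot\infty=0$. A \emph{positive map} means a positive trace
preserving linear map $\mathcal B\to\mathcal B$, and a \emph{channel} is a
completely positive one. Three known results will be used.
\begin{itemize}
\item If $f$ is continuous and convex on $[0,1]$, then $\tr f(\rho)$ is convex
in $\rho$. If $f$ is continuously differentiable on $(0,1]$, its gradient at an
invertible state $\sigma$ is $f'(\sigma)$ \cite{Baes}.
\item $D(\Phi\rho\|\Phi\sigma)\leq D(\rho\|\sigma)$ for every positive map
$\Phi$ \cite{MHR}, \cite[Thm.~3]{H17}.
\item The adjoint $\Phi^*$ of a positive map is positive and unital, and
therefore $\Phi^*(T)^{-1}\leq\Phi^*(T^{-1})$ for positive definite $T$
\cite{Choi}.
\end{itemize}

\section{OPTIMIZATION}

An action is a Hermitian $a\in\mathcal B$, with mean payoff
$\langle a,\rho\rangle$. A set $\mathcal A$ of actions determines the
\emph{value function} $F(\rho)=\sup_{a\in\mathcal A}\langle a,\rho\rangle$,
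which we assume to be finite. Thus value functions are the finite, convex, lower
semicontinuous functions on $\mathcal S$. They are continuous on closed line
segments. We do not assume differentiability.

\begin{defn}
The \emph{regret} of acting on $\sigma$ when the state is $\rho$ is
\begin{equation}\label{eq:regret}
D_F(\rho,\sigma)=F(\rho)-F(\sigma)-
\lim_{t\downarrow0}\frac{F(\sigma+t(\rho-\sigma))-F(\sigma)}{t}\in[0,\infty].
\end{equation}
\end{defn}

This is the regret of \cite{H15} in the form given in \cite[Eq.~(2)]{H17}, and
$D_{-H}=D$. The next proposition is read off from \eqref{eq:regret}.

\begin{prop}\label{prop:basic}
Let $F_1$ and $F_2$ be value functions.
\begin{itemize}
\item $D_{F_1+F_2}=D_{F_1}+D_{F_2}$.
\item If $F_1-F_2$ is an affine function plus an $\ell$-Lipschitz function, then
\[
D_{F_1}(\rho,\sigma)\leq D_{F_2}(\rho,\sigma)+2\ell\|\rho-\sigma\|_1 .
\]
\end{itemize}
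\end{prop}

A Hermitian $a\in\mathcal B$ \emph{supports} $F$ at $\sigma$ if
$\langle a,\cdot\rangle\leq F$ with equality at $\sigma$. On the interior of
$\mathcal S$ such elements exist, and $F$ is locally Lipschitz and almost
everywhere differentiable \cite{Rock}. At a point $\sigma$ of differentiability
$a$ is unique and $D_F(\rho,\sigma)=F(\rho)-\langle a,\rho\rangle$.

Our model functions are the following. For $c\geq0$ and measurable
$w:(0,1)\to[0,\eta]$ put
\begin{equation}
J_w(\rho)=\int_0^1w(\lambda)\ln\det(1+\rho/\lambda)\dd\lambda,\qquad
F_{c,w}=-cH-J_w .
\end{equation}
Then $F_{c,w}(\rho)=\tr f(\rho)$, where $f$ is continuous on $[0,1]$, $f(0)=0$
and
\begin{equation}\label{eq:f}
f'(t)=c+c\ln t-\int_0^1\frac{w(\lambda)}{t+\lambda}\dd\lambda .
\end{equation}
Since $c/t\leq f''(t)\leq(c+\eta)/t$, both $F_{c,w}+cH$ and
$-(c+\eta)H-F_{c,w}$ are value functions. Hence
\begin{equation}\label{eq:sandwich}
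cD(\rho\|\sigma)\leq D_{F_{c,w}}(\rho,\sigma)\leq(c+\eta)D(\rho\|\sigma).
\end{equation}

\section{SUFFICIENCY}

A channel $\Phi$ is \emph{sufficient} for $(\rho,\sigma)$ if some channel $\Psi$
satisfies $\Psi\Phi\rho=\rho$ and $\Psi\Phi\sigma=\sigma$. As in
\cite{Jiao,H15}, only maps of one fixed state space into itself are involved.

\begin{defn}
The \emph{sufficiency defect} of $F$ is the least $\eps\in[0,\infty]$ such that
\[
D_F(\Phi\rho,\Phi\sigma)\leq D_F(\rho,\sigma)+\eps
\]
whenever $\Phi$ is sufficient for $(\rho,\sigma)$.
\end{defn}

The two regrets may be interchanged here, because $\Psi$ is sufficient for
$(\Phi\rho,\Phi\sigma)$. Defect zero is the sufficiency property of \cite{H15}.
Our main result is the following.

\begin{thm}\label{thm:main}
Let $F$ be a value function on a state space with $n\geq3$ letters, with
sufficiency defect at most $\eps<\infty$. There is a $c\geq0$ such that all
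states $\rho,\sigma$ satisfy
\begin{align}
D_F(\rho,\sigma)&\geq c\,D(\rho\|\sigma)-44\eps\|\rho-\sigma\|_1,
\label{eq:lower}\\
D_F(\rho,\sigma)&\leq\Big(c+\frac{2\eps}{\ln(n-1)}\Big)D(\rho\|\sigma)
+44\eps\|\rho-\sigma\|_1.\label{eq:upper}
\end{align}
\end{thm}

The gap between the two multiples of $D$ cannot be narrowed, whatever additive
constant is allowed.

\begin{thm}\label{thm:sharp}
For every state space with $n\geq3$ letters and every $\kappa<2/\ln(n-1)$ there
is a strictly convex value function $F$ of defect at most $1$ with the following
property. If real numbers $c_1,c_2,B$ satisfy
\begin{equation}\label{eq:cB}
c_1D(\rho\|\sigma)-B\leq D_F(\rho,\sigma)\leq c_2D(\rho\|\sigma)+B
\end{equation}
whenever $D(\rho\|\sigma)<\infty$, then $c_2-c_1>\kappa$.
\end{thm}

In particular, a regret with arbitrarily small defect can be at infinite
distance from every multiple of $D$. The coefficient $2/\ln(n-1)$ becomes
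infinite at $n=2$, where the classical characterization is known to fail
\cite{Jiao}.

A term of order $\eps\|\rho-\sigma\|_1$ is also needed. The function
$F(\rho)=\eps|\langle e_1,\rho\rangle-\frac12|$ has regret, and hence defect, at
most $\eps$. Let $\rho$ and $\sigma$ be the mixtures of $e_1$ and $e_2$ with
weights $\frac12+s$ and $\frac12-s^2$ on $e_1$. Then $D_F(\rho,\sigma)=2\eps s$,
$\|\rho-\sigma\|_1=2s+2s^2$ and $D(\rho\|\sigma)=O(s^2)$. So $44$ cannot be
replaced by a number below $1$.

Theorem \ref{thm:main} comes from a description of all value functions with
finite defect.

\begin{thm}\label{thm:structure}
A value function $F$ has finite sufficiency defect if and only if
\begin{equation}\label{eq:form}
F=F_{c,w}+A+G,
\end{equation}
where $c\geq0$, $0\leq w\leq\eta<\infty$, $A$ is affine and $G$ is
$\ell$-Lipschitz. More precisely:
\begin{enumerate}
\item[(a)] If the defect is at most $\eps$, then \eqref{eq:form} holds with
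$\eta=2\eps/\ln(n-1)$ and $\ell=22\eps$.
\item[(b)] If \eqref{eq:form} holds, then for all states and all positive maps
$\Phi$,
\[
D_F(\Phi\rho,\Phi\sigma)\leq D_F(\rho,\sigma)+10\eta\ln(n-1)+8\ell .
\]
\end{enumerate}
\end{thm}

Thus the defect equals the infimum of $\eta\ln(n-1)+\ell$ over all
representations \eqref{eq:form}, up to universal factors. For $\eps=0$ part (a)
gives $F=-cH+A$. Combining (a) and (b) gives the following.

\begin{cor}\label{cor:dpi}
If the defect of $F$ is at most $\eps$, then
$D_F(\Phi\rho,\Phi\sigma)\leq D_F(\rho,\sigma)+196\eps$ for all states and all
positive maps $\Phi$, sufficient or not.
\end{cor}

The steps of the proofs are presented below, each under the application to which
it belongs.

\section{APPLICATIONS}

\subsection{Statistics}

In the three lemmas of this subsection $F$ has defect at most $\eps<\infty$. The
first says that the score of a forecast is almost a function $\gamma$ of the
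probability given to the event that occurred. The same $\gamma$ serves for
single letters and for composite events.

\begin{lem}\label{lem:local}
There is a non-increasing, left continuous $\gamma:(0,1]\to[0,\infty)$ with
$\gamma(1)=0$ such that
\begin{equation}\label{eq:local}
\gamma(t+)\leq F(\rho)-\langle a,\rho\rangle\leq\gamma(t)+\eps
\end{equation}
whenever $\rho,\tau$ are orthogonal states, $0<t<1$, and $a$ supports $F$ at
$t\rho+(1-t)\tau$.
\end{lem}

\begin{lem}\label{lem:split}
The function $\gamma$ has the following properties.
\begin{enumerate}
\item[(i)] For every probability vector $P=(p_1,\dots,p_k)$ with positive
entries and $k\leq m$ there is a number $h(P)$ such that
\[
\Big|\sum_ip_i\gamma(tp_i)-\gamma(t)-h(P)\Big|\leq\eps,\qquad0<t\leq1 .
\]
\item[(ii)] No jump of $\gamma$ exceeds $2\eps$.
\item[(iii)] $|\gamma(st)-\gamma(s)-\gamma(t)|\leq14\eps$ for $1/m\leq s\leq1$
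and $0<t\leq1$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:shape}
Let $\eta=2\eps/\ln m$. There are $c\geq0$ and a measurable $w:(0,1)\to[0,\eta]$
such that the function in \eqref{eq:f} satisfies
$|f'(t)-c+\gamma(t)|\leq16\eps$ for $0<t\leq1$.
\end{lem}

\begin{proof}
Put $v(\lambda)=(\gamma(\lambda/m)-\gamma(\lambda))/\ln m\geq0$. By Lemma
\ref{lem:split}(i), with $P$ uniform on $m$ letters, the values of $v$ lie in an
interval of length $\eta$. Let $c=\inf v$ and $w=v-c$. A change of variables
gives
\[
-c\ln t+\int_t^1\frac{w(\lambda)}{\lambda}\dd\lambda
=\int_t^1\frac{v(\lambda)}{\lambda}\dd\lambda
=\frac1{\ln m}\int_{1/m}^1\frac{\gamma(st)-\gamma(s)}{s}\dd s ,
\]
which is within $14\eps$ of $\gamma(t)$ by Lemma \ref{lem:split}(iii). Moreover
\begin{equation}\label{eq:kernel}
\Big|\int_0^1\frac{w\dd\lambda}{t+\lambda}-\int_t^1\frac{w\dd\lambda}{\lambda}\Big|
=\Big|\int_0^t\frac{w\dd\lambda}{t+\lambda}
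-\int_t^1\frac{tw\dd\lambda}{\lambda(t+\lambda)}\Big|\leq\eta\ln2 ,
\end{equation}
since the last two integrals both lie in $[0,\eta\ln2]$. Finally
$\eta\ln2\leq2\eps$.
\end{proof}

A regret is called \emph{local} if $D_F(\rho,t\rho+(1-t)\tau)$ is the same for
all $\tau$ orthogonal to $\rho$. Exact locality already forces $D_F=cD$
\cite{H17}, but approximate locality is too weak for Theorem \ref{thm:main}. For
$F(\rho)=-2\delta\tr\sqrt\rho$ with $\delta>0$ we have
\[
D_F(\rho,t\rho+(1-t)\tau)=\delta\big(t^{1/2}+t^{-1/2}-2\big)\tr\sqrt\rho
+\delta\sqrt{1-t}\,\tr\sqrt\tau .
\]
A change of $\tau$ alters this by less than $\delta\sqrt n$. Yet it grows like
$t^{-1/2}$, whereas the information divergence is $\ln(1/t)$. By
\eqref{eq:upper} the sufficiency defect is infinite for every $\delta>0$.

\subsection{Information theory}

A letter of probability $t$ has ideal code length $\ln(1/t)$. Lemma
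\ref{lem:shape} says that, up to a bounded error, the score is the cost of such
a codeword when the price per unit of length varies along the word between $c$
and $c+\eta$. To see how data processing affects this cost for states that need
not commute, define
\[
R_{\rho,\sigma}(\lambda)=\lambda\tr\big(\rho(\sigma+\lambda)^{-1}\big),
\qquad\lambda>0 .
\]
This function is non-decreasing with values in $[0,1]$. It is a smoothed version
of the probability that the code length exceeds $\ln(1/\lambda)$.

The convex function $-\ln\det(1+\sigma/\lambda)$ has gradient
$-(\sigma+\lambda)^{-1}$. Monotone convergence of the difference quotients in
\eqref{eq:regret} therefore gives, for $0\leq w\leq\eta$,
\begin{equation}\label{eq:formula}
D_{-J_w}(\rho,\sigma)=\int_0^1w(\lambda)R_{\rho,\sigma}(\lambda)
\frac{\dd\lambda}{\lambda}-J_w(\rho)+K_w(\sigma),
\end{equation}
where
\[
K_w(\sigma)=\int_0^1w(\lambda)\Big(\ln\det(1+\sigma/\lambda)
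-\tr\big(\sigma(\sigma+\lambda)^{-1}\big)\Big)\dd\lambda .
\]
Since $\ln(1+x)\geq x/(1+x)$ we have $0\leq K_w\leq J_w$. The next lemma shows
that a positive map lengthens long codewords by essentially at most $\ln(n-1)$.

\begin{lem}\label{lem:shift}
For every positive map $\Phi$, all states $\rho,\sigma$ and all $\lambda>0$,
\[
R_{\Phi\rho,\Phi\sigma}(\lambda)\leq R_{\rho,\sigma}(m\lambda)+n\lambda .
\]
\end{lem}

Theorems \ref{thm:structure}(b) and \ref{thm:sharp} are obtained in the appendix
by integrating this inequality.

\subsection{Statistical mechanics}

In the exact theory one finds $F$ on each commutative subalgebra and then
differentiates. An approximate identity cannot be differentiated, so we must also
bound the part of the gradient that does not commute with the state. Sign
changes in an eigenbasis provide this bound.

\begin{proof}[Proof of Theorem \ref{thm:structure}(a)]
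Take $\gamma,c,w,f$ from Lemmas \ref{lem:local} and \ref{lem:shape}. Let $a_0$
support $F$ at the maximally mixed state. For every pure state $e$, the maximally
mixed state is a mixture of $e$, with weight $1/n$, and a state orthogonal to
$e$. By \eqref{eq:local} and Lemma \ref{lem:split}(ii), all the numbers
$F(e)-\langle a_0,e\rangle$ lie in one interval of length $3\eps$. Subtracting an
affine function $A$ from $F$ affects neither $D_F$ nor \eqref{eq:local}, so we
may assume
\begin{equation}\label{eq:pure}
0\leq F(e)\leq3\eps\qquad\text{for all pure states }e .
\end{equation}

Let $\sigma=\sum q_ie_i$ be an invertible state, written in a frame, such that
$F$ is differentiable at $\sigma$ and $\gamma$ is continuous at every $q_i$.
Almost every state is of this kind. Indeed, $\gamma$ has countably many jumps,
and for $0<t<1$ the polynomial $\sigma\mapsto\det(\sigma-t)$ does not vanish
identically on $\mathcal S$. Let $a$ support $F$ at $\sigma$ and put
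$\bar a=\sum\langle a,e_i\rangle e_i$. By \eqref{eq:local} and \eqref{eq:pure},
$\langle a,e_i\rangle+\gamma(q_i)\in[-\eps,3\eps]$, that is,
\begin{equation}\label{eq:diag}
\|\bar a+\gamma(\sigma)-\eps\|\leq2\eps .
\end{equation}

Let $U=\sum\pm e_i$ with any choice of signs. The channel $X\mapsto UXU$ is its
own inverse and fixes $\sigma$. Hence $|D_F(UeU,\sigma)-D_F(e,\sigma)|\leq\eps$
for every pure state $e$. Since $D_F(\cdot,\sigma)=F-\langle a,\cdot\rangle$,
\eqref{eq:pure} gives $|\langle UaU-a,e\rangle|\leq4\eps$, so
$\|UaU-a\|\leq4\eps$. The average of $UaU$ over all signs is $\bar a$. Therefore
$\|a-\bar a\|\leq4\eps$. With \eqref{eq:diag} and Lemma \ref{lem:shape} we get
\[
\|a-f'(\sigma)+c-\eps\|\leq4\eps+2\eps+16\eps=22\eps .
\]

Put $G=F-F_{c,w}$. Its derivative at $\sigma$ in a direction $X$ with $\tr X=0$
is $\langle a-f'(\sigma),X\rangle$, which has absolute value at most
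$22\eps\|X\|_1$. This holds almost everywhere and $G$ is locally Lipschitz on
the interior of $\mathcal S$, so $G$ is $22\eps$-Lipschitz there. The bound
extends to $\mathcal S$ because $G$ is continuous on each segment from the
maximally mixed state to the boundary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:basic} to $F$ and $F_{c,w}$, in both orders and with
$\ell=22\eps$, and use \eqref{eq:sandwich}.
\end{proof}

In \cite{H15} the relation $Ex=kT\cdot D$ for extractable energy is derived from
exact reversibility. For a system of $N$ spins we have $n=2^N$. Theorem
\ref{thm:main} shows that a defect of size $o(N)$ is enough to give
$D_F=c_ND+o(N)$ on all pairs with $D=O(N)$. In the limit of infinitely many
letters the obstruction in Theorem \ref{thm:sharp} disappears.

\begin{cor}
Let $F$ be defined on the density operators of finite rank on an infinite
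dimensional Hilbert space. Assume that, for each subspace $E$ with
$3\leq\dim E<\infty$, its restriction to the states on $E$ is a value function
of defect at most $\eps$. Then there is a $c\geq0$ such that
\[
|D_F(\rho,\sigma)-cD(\rho\|\sigma)|\leq44\eps\|\rho-\sigma\|_1
\qquad\text{whenever }D(\rho\|\sigma)<\infty .
\]
\end{cor}

\begin{proof}
Theorem \ref{thm:main} gives a constant $c_E$ for each $E$. Fix a pair with
$0<D<\infty$. Its regret is finite by \eqref{eq:upper}, so by \eqref{eq:lower}
the numbers $c_E$ are bounded over those $E$ that carry this pair. Let $c$ be a
cluster point of the net $(c_E)$, ordered by inclusion, and pass to the limit in
\eqref{eq:lower} and \eqref{eq:upper}.
\end{proof}

\subsection{Portfolio theory}

In Kelly's horse race \cite{Kelly} the regret in growth rate is $D$, so the
defect is zero. Suppose now that a fraction $0<\delta\leq1/n$ of every stake is
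refunded. In outcome $i$, stock $i$ has price relative $1+\delta$ and the other
$n-1$ stocks have price relative $\delta$. Maximizing over portfolios $b$ gives
the value function
\[
F_\delta(P)=\max_b\sum_ip_i\ln(b_i+\delta).
\]
The choice $b=P$ and Gibbs' inequality show that
$-H\leq F_\delta\leq-H+\ln(1+n\delta)$. Thus $F_\delta\to-H$ uniformly as
$\delta\to0$. Nevertheless the defect stays large.

\begin{prop}
The defect $\eps_\delta$ of $F_\delta$ satisfies
$\liminf_{\delta\to0}\eps_\delta\geq\frac12\ln(n-1)$.
\end{prop}

\begin{proof}
The payoffs are bounded, so $F_\delta$ is Lipschitz and its regret is bounded.
Hence $\eps_\delta<\infty$, and \eqref{eq:lower} forces $c=0$. On the convex set
where all $p_i\geq\delta$, the portfolio $b_i=(1+n\delta)p_i-\delta$ gives
$F_\delta=-H+\ln(1+n\delta)$, so the regret equals $D$ there. Take $P$ uniform
and $Q=(\delta,\dots,\delta,1-m\delta)$. Dividing \eqref{eq:upper} by $D(P\|Q)$
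gives
\[
1\leq\eps_\delta\Big(\frac2{\ln m}+\frac{88}{D(P\|Q)}\Big),
\]
and $D(P\|Q)\to\infty$ as $\delta\to0$.
\end{proof}

\section{CONCLUSION}

Approximate sufficiency ties the regret to information divergence, but on a
finite alphabet it does not fix the factor of proportionality. The factor may
drift as one passes to rarer events. The largest possible drift per unit of
defect is $2/\ln(n-1)$, for classical and quantum systems alike. The constants
$44$ and $196$ have not been optimized.

The proofs of Theorems \ref{thm:main} and \ref{thm:structure}(a) use only two
kinds of channels: a binary measurement followed by a preparation, and sign
changes in a frame. They therefore also apply to a Euclidean Jordan algebra of
rank $n\geq3$, with all affine self-maps as channels as in \cite{H20}. Frames are
then Jordan frames, the map $X\mapsto UXU$ is the automorphism that multiplies
the Peirce space $V_{ij}$ by the product of the $i$th and $j$th signs \cite{FK},
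and the facts about trace functions are in \cite{Baes}. We make no claim about
other convex state spaces.

\begin{thebibliography}{99}

\bibitem{KL} S.~Kullback and R.~Leibler, ``On information and sufficiency,''
\emph{Ann. Math. Statist.}, vol.~22, pp.~79--86, 1951.

\bibitem{HT} P.~Harremo\"es and N.~Tishby, ``The information bottleneck
revisited or how to choose a good distortion measure,'' in \emph{Proc. ISIT},
2007, pp.~566--571.

\bibitem{Jiao} J.~Jiao, T.~A. Courtade, A.~No, K.~Venkat, and T.~Weissman,
``Information measures: the curious case of the binary alphabet,'' \emph{IEEE
Trans. Inform. Theory}, vol.~60, pp.~7616--7626, 2014.

\bibitem{H15} P.~Harremo\"es, ``Proper scoring and sufficiency,''
arXiv:1507.07089, 2015.

\bibitem{H17} P.~Harremo\"es, ``Divergence and sufficiency for convex
optimization,'' \emph{Entropy}, vol.~19, 206, 2017. Numbering as in
arXiv:1701.01010.

\bibitem{H20} P.~Harremo\"es, ``From thermodynamic sufficiency to information
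causality,'' arXiv:2002.02895, 2020.

\bibitem{Rubboli} R.~Rubboli, B.~Regula, M.~Berta, L.~Lami, and M.~Tomamichel,
``Entropic measures of quantum information,'' arXiv:2611.08254, 2026.

\bibitem{Hyers} D.~H. Hyers, ``On the stability of the linear functional
equation,'' \emph{Proc. Nat. Acad. Sci.}, vol.~27, pp.~222--224, 1941.

\bibitem{Gselmann} E.~Gselmann, ``Recent results on the stability of the
parametric fundamental equation of information,'' \emph{Acta Math. Acad.
Paedagog. Nyh\'azi.}, vol.~25, pp.~65--84, 2009.

\bibitem{KP} N.~J. Kalton and N.~T. Peck, ``Twisted sums of sequence spaces and
the three space problem,'' \emph{Trans. Amer. Math. Soc.}, vol.~255, pp.~1--30,
1979.

\bibitem{Baes} M.~Baes, ``Convexity and differentiability properties of spectral
functions and spectral mappings on Euclidean Jordan algebras,'' \emph{Linear
Algebra Appl.}, vol.~422, pp.~664--700, 2007.

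\bibitem{MHR} A.~M\"uller-Hermes and D.~Reeb, ``Monotonicity of the quantum
relative entropy under positive maps,'' \emph{Ann. Henri Poincar\'e}, vol.~18,
pp.~1777--1788, 2017.

\bibitem{Choi} M.-D. Choi, ``A Schwarz inequality for positive linear maps on
$C^*$-algebras,'' \emph{Illinois J. Math.}, vol.~18, pp.~565--574, 1974.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University
Press, 1970.

\bibitem{Kelly} J.~L. Kelly, ``A new interpretation of information rate,''
\emph{Bell System Technical Journal}, vol.~35, pp.~917--926, 1956.

\bibitem{FK} J.~Faraut and A.~Kor\'anyi, \emph{Analysis on Symmetric Cones}.
Oxford University Press, 1994.

\end{thebibliography}

\newpage
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:local}}

For orthogonal states $\rho,\tau$ let $u(t)=F(t\rho+(1-t)\tau)$. This function
is convex and continuous on $[0,1]$. For $0<t<1$ put
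\[
d_{\rho,\tau}(t)=D_F(\rho,t\rho+(1-t)\tau)=u(1)-u(t)-(1-t)u'_+(t)<\infty .
\]
Let $0<s<t$ and let $k$ be the slope of a supporting line of $u$ at $t$. Then
$u'_+(s)\leq k\leq u'_+(t)$ and $u(s)+(t-s)u'_+(s)\leq u(t)$, so
\begin{equation}\label{eq:slopes}
d_{\rho,\tau}(t)\leq u(1)-u(t)-(1-t)k\leq d_{\rho,\tau}(s).
\end{equation}
In particular $d_{\rho,\tau}$ is non-increasing. It tends to $0$ as
$t\uparrow1$, because for $t\geq\frac12$ it lies between $0$ and
$u(1)-u(t)-(1-t)u'_+(\frac12)$.

Let $\rho',\tau'$ be another orthogonal pair and let $\Pi$ be the support
projection of $\rho$. The channel
\[
X\mapsto\langle\Pi,X\rangle\rho'+\langle1-\Pi,X\rangle\tau'
\]
sends $\rho$ to $\rho'$ and $\tau$ to $\tau'$, and a channel of the same kind
sends them back. Hence $|d_{\rho,\tau}-d_{\rho',\tau'}|\leq\eps$. The infimum
$g$ of $d_{\rho,\tau}$ over all orthogonal pairs is therefore non-increasing and
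satisfies $g\leq d_{\rho,\tau}\leq g+\eps$.

Define $\gamma(t)=g(t-)$ for $0<t\leq1$. Then $\gamma$ is non-increasing and
left continuous, $\gamma(1)=0$, and $\gamma(t+)\leq g(t)$ for $t<1$. If $a$
supports $F$ at $t\rho+(1-t)\tau$, it defines a supporting line of $u$ at $t$,
and the middle term of \eqref{eq:slopes} is $F(\rho)-\langle a,\rho\rangle$. This
number thus lies between $g(t)$ and $g(s)+\eps$. Letting $s\uparrow t$ gives
\eqref{eq:local}. \qed

\subsection*{Proof of Lemma \ref{lem:split}}

(i) Fix a frame. Let $\rho=\sum_{i\leq k}p_ie_i$, let $\tau$ be the uniform
mixture of $e_{k+1},\dots,e_n$, and put $h(P)=\sum p_iF(e_i)-F(\rho)$. For
$0<t<1$ the state $t\rho+(1-t)\tau$ is invertible, so some $a$ supports $F$
there. This state is also a mixture of $e_i$, with weight $tp_i$, and a state
orthogonal to $e_i$. If $\gamma$ is continuous at $t$ and at all $tp_i$, then by
\eqref{eq:local} both
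\[
\sum_ip_i\big(F(e_i)-\langle a,e_i\rangle-\gamma(tp_i)\big)
\qquad\text{and}\qquad F(\rho)-\langle a,\rho\rangle-\gamma(t)
\]
lie in $[0,\eps]$. In their difference the terms with $a$ cancel, which proves
(i) for all but countably many $t$. Left continuity gives it for all
$t\in(0,1]$.

(ii) Given $0<t<1$, choose $p\in(0,1)$ such that $\gamma$ is continuous at $tp$
and $t(1-p)$. Since $m\geq2$, we may use (i) with $P=(p,1-p)$. Comparing the
inequality at $t$ with its limit from the right gives
$\gamma(t)-\gamma(t+)\leq2\eps$.

(iii) Fix $t$ and put $r(s)=\gamma(st)-\gamma(s)-\gamma(t)$ for $0<s\leq1$, so
that $r(1)=0$. Using (i) at $st$ and at $s$ gives
$|\sum p_ir(sp_i)-r(s)|\leq2\eps$. Two special cases are
\begin{align}
|r(s/k)-r(s)|&\leq2\eps,&&k=1,\dots,m,\label{eq:divide}\\
|p\,r(p)+(1-p)r(1-p)|&\leq2\eps,&&0<p<1.\label{eq:reflect}
\end{align}
The function $r$ is bounded on $[\frac12,1]$, so \eqref{eq:divide} with $k=2$
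shows that it grows at most logarithmically at $0$. Hence $M=\sup_ss|r(s)|$ is
finite. For $s\leq\frac12$, \eqref{eq:divide} gives
\[
s|r(s)|\leq s|r(2s)|+2\eps s\leq M/2+\eps .
\]
By \eqref{eq:reflect} it follows that $s|r(s)|\leq M/2+3\eps$ for $s>\frac12$.
Thus $M\leq6\eps$, and $|r|\leq12\eps$ on $[\frac12,1]$. If $1/m\leq s\leq1$,
then $k=\lfloor1/s\rfloor\leq m$ and $ks\in[\frac12,1]$. So \eqref{eq:divide}
gives $|r(s)|\leq|r(ks)|+2\eps\leq14\eps$. \qed

\subsection*{Proof of Lemma \ref{lem:shift}}

We may mix $\Phi$ with the map $X\mapsto\tr(X)/n$, so by continuity it is enough
to treat the case where $\Phi\sigma$ is invertible. Write
$\Phi\sigma=\sum q_ie_i$ in a frame, with $q_n\geq1/n$, and put
\[
X=\sum_{i=1}^{m}\frac{\lambda}{q_i+\lambda}e_i,\qquad Y=\Phi^*(X),\qquad
\mu=m\lambda .
\]
Then $\lambda(\Phi\sigma+\lambda)^{-1}\leq X+n\lambda$, so
$R_{\Phi\rho,\Phi\sigma}(\lambda)\leq\langle Y,\rho\rangle+n\lambda$. It remains
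to prove $Y\leq\mu(\sigma+\mu)^{-1}$.

The spectra of $X$ and $Y$ lie in $[0,1)$. Put $Z=(1-Y)^{-1}-1\geq0$, so that
$Y=Z(1+Z)^{-1}$. Choi's inequality with $T=1-X$ gives
\[
\langle Z,\sigma\rangle\leq\big\langle(1-X)^{-1}-1,\Phi\sigma\big\rangle
=\sum_{i=1}^m\frac{\lambda}{q_i}\,q_i=\mu .
\]
A positive matrix is bounded by its trace, so $Z^{1/2}\sigma Z^{1/2}\leq\mu$.
Therefore
\[
Y^{1/2}(\sigma+\mu)Y^{1/2}
=(1+Z)^{-1/2}\big(Z^{1/2}\sigma Z^{1/2}+\mu Z\big)(1+Z)^{-1/2}\leq\mu .
\]
With $C=(\sigma+\mu)^{1/2}Y^{1/2}$ this reads $C^*C\leq\mu$. Hence
$CC^*\leq\mu$, which is $Y\leq\mu(\sigma+\mu)^{-1}$. \qed

\subsection*{Proof of Theorem \ref{thm:structure}(b)}

Every non-decreasing $M:(0,\infty)\to[0,1]$ satisfies
\begin{equation}\label{eq:telescope}
\int_0^1\big(M(m\lambda)-M(\lambda)\big)\frac{\dd\lambda}{\lambda}\leq\ln m ,
\end{equation}
because the integral over $[s,1]$ equals
$\int_1^mM\dd\lambda/\lambda-\int_s^{ms}M\dd\lambda/\lambda$.

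Write $R=R_{\rho,\sigma}$ and $\tilde R=R_{\Phi\rho,\Phi\sigma}$. Lemma
\ref{lem:shift} and $\tilde R\leq1$ give
\[
\tilde R(\lambda)\leq R(\lambda)+\big(R(m\lambda)-R(\lambda)\big)
+\min(1,n\lambda).
\]
All three terms are non-negative, so \eqref{eq:telescope} yields
\[
\int_0^1w\tilde R\frac{\dd\lambda}{\lambda}\leq
\int_0^1wR\frac{\dd\lambda}{\lambda}+\eta(\ln m+1+\ln n).
\]
For the other terms of \eqref{eq:formula}, replace $w$ by $\eta$ and integrate.
Since $(1+t)\ln(1+t)\leq t\ln4$ on $[0,1]$, every state $\tau$ satisfies
\begin{align*}
0\leq J_w(\tau)&\leq\eta\tr\big((1+\tau)\ln(1+\tau)-\tau\ln\tau\big)
\leq\eta\ln(4n),\\
0\leq K_w(\tau)&\leq\eta\tr\ln(1+\tau)\leq\eta .
\end{align*}
So $\Phi$ increases $D_{-J_w}$ by at most
\[
\eta(\ln m+2\ln n+\ln4+2)\leq10\eta\ln m ,
\]
where we used $n\leq m^2$, $4\leq m^2$ and $2\leq3\ln m$. It does not increase
$cD$, so the same bound holds for $D_{F_{c,w}}$. By Proposition
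\ref{prop:basic}, passing from $F_{c,w}$ to $F$ costs at most $4\ell$ for each
of the two pairs of states. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

Let $0<\delta<1$. Put $\chi(\lambda)=(-1)^j$ when
$j!\leq\ln(\delta/\lambda)<(j+1)!$ for some $j\geq1$, and $\chi(\lambda)=0$
otherwise. We define $J_\chi$ and $K_\chi$ by the same integrals as before, and
let
\[
F=-2H-J_\chi .
\]
This is a trace function $\tr f$ with $1/t\leq f''(t)\leq3/t$. So $F+H$ is
convex, $F$ is a strictly convex value function, and $D\leq D_F\leq3D$. If
$D(\rho\|\sigma)<\infty$, apply \eqref{eq:formula} to the positive and negative
parts of $\chi$. Both regrets are finite by \eqref{eq:sandwich}, and we get
\begin{equation}\label{eq:example}
D_F(\rho,\sigma)=2D(\rho\|\sigma)+\int_0^\delta\chi R_{\rho,\sigma}
\frac{\dd\lambda}{\lambda}-J_\chi(\rho)+K_\chi(\sigma).
\end{equation}
Here $|J_\chi|$ and $|K_\chi|$ are at most
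$\beta=n\int_0^\delta\ln(1+1/\lambda)\dd\lambda$.

We first bound the defect. Let $\Phi$ be sufficient for $(\rho,\sigma)$, with
recovery channel $\Psi$. Then $D(\Phi\rho\|\Phi\sigma)=D(\rho\|\sigma)$. If this
value is infinite, so are both regrets, so assume that it is finite. Put
$R=R_{\rho,\sigma}$, $\tilde R=R_{\Phi\rho,\Phi\sigma}$ and
$M=\min(R,\tilde R)$. Lemma \ref{lem:shift} for $\Phi$ and for $\Psi$, together
with monotonicity of $R$ and $\tilde R$, shows that both $R(\lambda)$ and
$\tilde R(\lambda)$ are at most $M(m\lambda)+n\lambda$. Hence
\[
|\tilde R(\lambda)-R(\lambda)|\leq M(m\lambda)-M(\lambda)+n\lambda .
\]
By \eqref{eq:example} and \eqref{eq:telescope}, the defect of $F$ is at most
\[
\eps(\delta)=\ln m+n\delta+4\beta ,
\]
which tends to $\ln m$ as $\delta\to0$.

Next take $\rho=e_1$ and $\sigma_t=te_1+(1-t)(1-e_1)/m$. Then
$D(\rho\|\sigma_t)=\ln(1/t)$ and
$R_{\rho,\sigma_t}(\lambda)=\lambda/(t+\lambda)$. By \eqref{eq:example}, and by
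\eqref{eq:kernel} applied to the two parts of $\chi$,
\[
D_F(\rho,\sigma_t)=2\ln(1/t)+\int_t^1\chi(\lambda)\frac{\dd\lambda}{\lambda}
+O(1)\qquad(t\to0).
\]
When $\ln(\delta/t)=(j+1)!$ the integral is $(-1)^j(j+1)!+O(j!)$. Along these
values of $t$ the ratio $D_F/D$ tends to $3$ for even $j$ and to $1$ for odd
$j$, while $D\to\infty$. So \eqref{eq:cB} for $F$ forces $c_1\leq1$ and
$c_2\geq3$.

The function $F/\eps(\delta)$ has defect at most $1$, and for this function
\eqref{eq:cB} forces $c_2-c_1\geq2/\eps(\delta)$. This exceeds $\kappa$ when
$\delta$ is small. \qed

\end{document}
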